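# A Tight Trade-off Between Copies and Queries for Certifying Distributionally Robust Infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributionally robust feasibility (DRF) problems whose $m$ constraints share one ambiguity set. Im and Grigas (2023) treat this dependent case by giving each constraint its own copy of the distribution, and they ask why the copies are needed. We determine the first-order query complexity of finding an infeasibility certificate, or an $\epsilon$-saddle point, that uses only $k$ copies. Suppose that $\ell\le k$ copies are known to suffice, that the losses are bounded, convex and 1-Lipschitz on a subset of the unit ball, and that there are at most $2m$ scenarios. For $m\ge\epsilon^{-3}$ and $k$ up to a constant multiple of $\epsilon^{-2}$, the worst-case complexity over convex ambiguity sets is $m^{\Theta(\ell/(k\epsilon^2))}$. Thus, even when a single distribution forms an exact saddle point, a method with polynomial complexity must return $\Omega(\epsilon^{-2})$ distributions. We also give lower bounds for $\chi^2$-divergence sets. For a single copy, these determine the exponent up to a logarithmic factor.

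**Key words:** distributionally robust optimization, oracle complexity, saddle point problems, infeasibility certificates

## 1. Introduction

Constraints in data-driven optimization are often estimated from the same data. A classifier, for example, may face one accuracy requirement and many fairness requirements on a single population. If no decision is robustly feasible, it is useful to exhibit a few distributions that already rule out every decision.

This paper studies the DRF problem with a shared ambiguity set. The task is to find $x\in X$ such that
$$
\max_{q\in\mathcal Q}\ \Big\{f^i(x,q):=\sum_{r=1}^n q^{(r)}F^i_r(x)\Big\}\le 0\qquad\text{for all } i\in[m], \tag{1}
$$
where the losses $F^i_r$ are convex and $\mathcal Q$ is a compact convex set of distributions on $n$ scenarios.

Im and Grigas (2023) solve DRF problems with a stochastic first-order meta-algorithm, whose exact feasibility test and early termination rule rest on a saddle point (SP) gap. In their Appendix A.1, they reduce (1) to their setting by making $m$ copies of $q$. They ask why this enlargement is needed. They observe that the SP gap criterion remains valid with one copy, but that it is not understood how to meet their termination condition in that case.

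One obstacle is elementary: a saddle point with few copies may not exist. We show that a second obstacle remains when it does exist, and we measure that obstacle. Our contributions are the following. The rates refer to the normalized instances of Section 2.1.

1. We prove that finding a certificate with $k$ distributions can require $(m\epsilon^2)^{\Omega(\ell/(k\epsilon^2))}$ queries, even if $\ell\le k$ distributions form an exact saddle point. This holds for every randomized method, provided that $m\ge\epsilon^{-2}$ and $k\le 1/(2048\epsilon^2)$.

2. We give an algorithm that matches this bound up to a constant in the exponent when $m\ge\epsilon^{-3}$. It applies to every compact convex ambiguity set and every mirror descent setup.

3. For the $\chi^2$-divergence set of radius $\rho/n\le1$ and $m>n/2$, we show that the logarithm of the single-copy complexity is $\min\{n,\rho/(n\epsilon^2)\}$, up to logarithmic terms and factors. For fixed $\rho\in(0,1]$, which includes the regime of Im and Grigas, the worst case over $n$ is exponential in $1/\epsilon$.

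These bounds concern producing a certificate or a saddle point. Deciding $\epsilon$-feasibility alone takes polynomially many queries (Proposition 1).

### 1.1. Related Work

The SP gap criterion is due to Ho-Nguyen and Kılınç-Karzan (2018). Their framework, like the convex-concave reformulation of Postek and Shtern (2021), has a separate uncertain parameter for each constraint. Robust duality explains why one parameter per constraint suffices (Beck and Ben-Tal 2009). Query bounds for related minimax problems appear in Carmon et al. (2021), Carmon and Hausler (2022), and Soma et al. (2022). Those bounds concern near-optimal decisions and are polynomial.

With one copy, the best certificate solves the max-min problem of adjustable robust optimization (Ben-Tal et al. 2004). Its gap to the static problem is studied by Bertsimas et al. (2015), and Feige et al. (2007) prove hardness of approximation for max-min covering problems. Choosing several representative parameters is a form of scenario reduction (Goerigk and Khosravi 2023). We are not aware of an earlier trade-off between the number of parameters returned and the oracle complexity.

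Several of our tools are known. The scale $\epsilon^{-2}$ in Proposition 1 is that of approximate Carathéodory and Helly theorems (Mirrokni et al. 2017, Adiprasito et al. 2020), and we regard that proposition as a baseline. Enumerating sparse mixtures, justified by Maurey's sampling argument, follows Lipton et al. (2003) and Barman (2015). Our outer loop is analyzed like the minibatch proximal method (Wang et al. 2017), and our inner loop is the Frank–Wolfe method (Jaggi 2013). Hiding a random set from an oracle is a standard lower bound technique (e.g., Mirrokni et al. 2008).

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The unit simplex in $\mathbb R^n$ is $\Delta_n$, the $r$-th entry of a distribution $q$ is $q^{(r)}$, and $\mathbf 1_S$ is the indicator vector of $S$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$.

## 2. Certificates with Few Copies

This section defines the problems and presents the algorithm. All proofs are in the Appendix.

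### 2.1. Saddle Point Problem with $k$ Copies

Let $X\subseteq\mathbb R^d$ be compact and convex, and let each $F^i_r$ be convex and $G$-Lipschitz on $X$. We use the mirror descent setup of Im and Grigas: $\psi$ is differentiable and 1-strongly convex on $X$, $B$ is its Bregman distance, and $D_x=\max_{x,y\in X}B(x,y)\in(0,\infty)$.

For $\mathbf q=(q_1,\dots,q_k)\in\mathcal Q^k$, define
$$
\phi(x,\mathbf q)=\max_{i\in[m],\,j\in[k]}f^i(x,q_j),\qquad V(\mathbf q)=\min_{x\in X}\phi(x,\mathbf q),\qquad \Phi(x)=\max_{i\in[m],\,q\in\mathcal Q}f^i(x,q).
$$
Let $v_k=\max_{\mathbf q\in\mathcal Q^k}V(\mathbf q)$ and $v^*=\min_X\Phi$, so that $v_1\le v_2\le\dots\le v^*$. We call $\mathbf q$ an *infeasibility certificate* if $V(\mathbf q)>0$. The *SP gap* of $(x,\mathbf q)$ is $\Phi(x)-V(\mathbf q)$.

For $k=1$, these are the notions of Im and Grigas in the dependent case. Assigning each constraint to just one of the $k$ copies can only decrease $V$, so our lower bounds also cover every such assignment.

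**Definition 1 (Certificate and SP Problems).** Let $\epsilon>0$ and $1\le\ell\le k$.

- $\mathrm{Cert}(\ell,k)$: given that $v_\ell>\epsilon$, return an infeasibility certificate in $\mathcal Q^k$.
- $\mathrm{SP}(\ell,k)$: given that $v_\ell=v^*$, return a pair in $X\times\mathcal Q^k$ with SP gap at most $\epsilon$.

A method knows $X$, $\mathcal Q$ and all parameters. A *query* is a triple $(i,r,x)$ with $x\in X$. It returns $F^i_r(x)$ and one subgradient of dual norm at most $G$, selected by a rule that is part of the instance. A randomized method *solves* a problem on a family if it succeeds with probability at least $1/2$ on every member.

An instance is *normalized* if the norm is Euclidean, $X$ lies in the unit ball, $G=1$, and $|F^i_r|\le1$ on $X$. We then take $\psi=\frac12\|\cdot\|_2^2$, so that $D_x\le2$.

**Proposition 1.**

(a) *For every instance and $k=\lceil 2G^2D_x/\epsilon^2\rceil$, a pair in $X\times\mathcal Q^k$ with SP gap at most $\epsilon$ can be found with $kmn$ queries.*

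(b) *If $1\le k\le\min\{m/3,\ 1/(1024\epsilon^2)\}$, there is a normalized instance on which every pair in $X\times\mathcal Q^k$ has SP gap at least $2\epsilon$.*

Part (b) is the reason for the promises in Definition 1.

**Remark 1 (Regret-Based Termination).** Im and Grigas phrase their termination condition as a bound on the regret of $x$ plus the largest regret of any constraint. A common iterate $q_t$ cannot meet it in general. Take $f^1(x,q)=b^\top q=-f^2(x,q)$. The regret of $x$ is zero, while the regrets of the two constraints always sum to $\max_{\mathcal Q}b^\top q-\min_{\mathcal Q}b^\top q$. Nevertheless $v_1=v^*$. We therefore work with the SP gap directly. ∎

### 2.2. Proximal Enumeration Algorithm

Proposition 1(a) spends one distribution on each subgradient step. To spend fewer, we search for distributions that serve $t$ constraints at once.

A *pattern* is a sequence $\tau=((i_1,j_1),\dots,(i_t,j_t))\in([m]\times[\ell])^t$. It defines
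$$
L_\tau(x,\mathbf q)=\frac1t\sum_{u=1}^t f^{i_u}(x,q_{j_u}),\qquad \mathbf q\in\mathcal Q^\ell,
$$
which is convex in $x$, linear in $\mathbf q$, and at most $\phi(x,\mathbf q)$. For an affine function $a$, a center $c\in X$ and a weight $\mu>0$, let
$$
P_c(a)=\min_{x\in X}\{a(x)+\mu B(x,c)\},
$$
and let $x_c(a)$ be the minimizer.

**Algorithm 1 (Proximal Enumeration).**

1. Set $R=\lfloor k/\ell\rfloor$, $t=\lceil 64G^2D_x/(R\epsilon^2)\rceil$ and $\mu=2G\sqrt{R/(tD_x)}$. Choose $c_1\in X$.
2. For $s=1,\dots,R$:
   - For each pattern $\tau$, start from $a=0$ and any $\mathbf q\in\mathcal Q^\ell$. For $u=0,\dots,4t-1$:
     - Set $x=x_{c_s}(a)$, and query at $x$ all losses of the constraints in $\tau$.
     - Let $\tilde{\mathbf q}$ maximize $L_\tau(x,\cdot)$ over $\mathcal Q^\ell$. Let $\tilde a$ be the linearization of $L_\tau(\cdot,\tilde{\mathbf q})$ at $x$ given by the oracle.
     - Replace $(a,\mathbf q)$ by $\frac{u}{u+2}(a,\mathbf q)+\frac2{u+2}(\tilde a,\tilde{\mathbf q})$.
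   - Among the final pairs of all patterns, let $(a_s,\mathbf q_s)$ maximize $P_{c_s}(a)$. Set $c_{s+1}=x_{c_s}(a_s)$.
3. Return the distributions in $\mathbf q_1,\dots,\mathbf q_R$, repeating one if needed to obtain $k$. Also return the average $\bar x$ of $tR$ mirror descent iterates for $\Phi$.

**Theorem 1.** *On every instance, Algorithm 1 makes at most $5Rt^2n(m\ell)^t$ queries. Its output $(\bar x,\mathbf q)$ satisfies*
$$
V(\mathbf q)\ge v_\ell-\epsilon/2\qquad\text{and}\qquad\Phi(\bar x)\le v^*+\epsilon/2 .
$$
*In particular, it solves $\mathrm{Cert}(\ell,k)$ and $\mathrm{SP}(\ell,k)$.*

The algorithm uses only proximal steps on $X$ and linear optimization over $\mathcal Q$. Doubling $k$ roughly halves the exponent $t$. The next section shows that this rate of exchange is optimal.

## 3. Lower Bounds

We use two kinds of ambiguity sets. Given scenario vectors $z_1,\dots,z_n$, let $\bar z(q)=\sum_r q^{(r)}z_r$. The *budgeted moment set* is
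$$
\mathcal Q_{\zeta,\Gamma}=\{q\in\Delta_n:\ \|\bar z(q)\|_\infty\le\zeta,\ \|\bar z(q)\|_1\le\Gamma\zeta\}.
$$
It places the uncertainty set of Bertsimas and Sim (2004) on the mean. The *$\chi^2$-divergence set* is
$$
\mathcal P_{n,\rho}=\Big\{q\in\Delta_n:\ \sum_{r=1}^n(nq^{(r)}-1)^2\le2\rho\Big\}.
$$
This is the set of radius $\rho/n$ in Im and Grigas, before their modification for bandit mirror descent.

### 3.1. Trade-off Between Copies and Queries

**Theorem 2.** *Let $1\le\ell\le k\le1/(2048\epsilon^2)$ and $m\ge\epsilon^{-2}$. There are two families of instances with $m$ constraints and $n\le2m$ scenarios on which a randomized method making at most $T$ queries must satisfy*
$$
T+1\ \ge\ \tfrac12\,(90\,m\epsilon^2)^{\ell/(8192\,k\epsilon^2)} \tag{2}
$$
*to solve the stated problem.*

(a) *The first family is normalized, has a budgeted moment set, and satisfies $v_\ell=v^*=2\epsilon$. The bound holds for both $\mathrm{Cert}(\ell,k)$ and $\mathrm{SP}(\ell,k)$.*

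(b) *The second family has the set $\mathcal P_{n,\rho}$ with $\rho=\lfloor1/(2048k\epsilon^2)\rfloor$. It is normalized except that $|F^i_r|\le16m\epsilon+1$. The bound holds for $\mathrm{Cert}(\ell,k)$.*

In both families, all constraints but one are affine and can be revealed in advance. The remaining constraint has no uncertainty and is the maximum of two affine functions. Each distribution can activate only a limited number of the affine constraints, and any $k$ distributions leave those constraints satisfiable. The remaining constraint conflicts with one hidden set of them. It reveals this only at points that already satisfy much of the hidden set.

**Corollary 1.** *Let $1\le\ell\le k\le1/(2048\epsilon^2)$ and $m\ge\epsilon^{-3}$. Over normalized instances with $m$ constraints and at most $2m$ scenarios, both $\mathrm{Cert}(\ell,k)$ and $\mathrm{SP}(\ell,k)$ have query complexity*
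$$
m^{\Theta(\ell/(k\epsilon^2))},
$$
*with absolute constants in the exponent.*

For $\ell=k=1$, the single-copy saddle point problem thus has complexity $m^{\Theta(1/\epsilon^2)}$. For $\ell=1$, any method with polynomial complexity needs $k=\Omega(\epsilon^{-2})$. By Proposition 1(a), that many copies suffice without any promise. Since Theorem 1 needs no bound on the losses, it also matches the exponent in Theorem 2(b) when $m\ge\epsilon^{-3}$.

**Remark 2 (Strong Convexity).** Im and Grigas note that methods for the non-concave formulation usually assume strong convexity. That assumption does not remove the difficulty. The bound of Theorem 2(a) for $\mathrm{SP}(\ell,k)$ persists when $\frac\epsilon2\|x\|_2^2$ is added to every loss (Appendix B.3). After rescaling $x$, the losses are $G$-Lipschitz and $\nu$-strongly convex with $G^2/(\nu\epsilon)=\epsilon^{-2}$. The exponent in (2) is then of order $\ell G^2/(k\nu\epsilon)$. ∎

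### 3.2. Bounds under the $\chi^2$-Divergence Set

Theorem 2(b) uses a large $\rho$ and large losses. We now consider normalized instances and any radius $\rho/n\le1$.

**Theorem 3.** *Let $n\ge2$ be a power of two, $m>n/2$, $0<\rho\le n$, and suppose that*
$$
N:=\Big\lfloor10^{-4}\min\Big\{\frac nk,\ \frac{\rho}{n\epsilon^2},\ \frac1{k\epsilon^2}\Big\}\Big\rfloor\ge1 .
$$
*There is a normalized family with ambiguity set $\mathcal P_{n,\rho}$ and $v_1=v^*=2\epsilon$ on which solving $\mathrm{Cert}(1,k)$ or $\mathrm{SP}(1,k)$ with at most $T$ queries requires*
$$
T+1\ge\tfrac12\exp\Big(\tfrac1{128}\max\{N/k,\ \sqrt N\}\Big).
$$

**Proposition 2.** *Let $m\ge2$ and $0<\epsilon\le1$. On normalized instances with ambiguity set $\mathcal P_{n,\rho}$, both $\mathrm{Cert}(1,1)$ and $\mathrm{SP}(1,1)$ can be solved with*
$$
O(mn\epsilon^{-2})\cdot\min\Big\{m^{\lceil32\rho/(n\epsilon^2)\rceil},\ \big(1+12\sqrt{\rho/n}/\epsilon\big)^n\Big\}
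$$
*queries.*

For $k=1$, put $E=\min\{n,\rho/(n\epsilon^2)\}$. Under the conditions on $n$, $m$ and $\rho$ in Theorem 3, and for $\epsilon\le1$, the logarithm of the complexity lies between $\Omega(E)-O(1)$ and $O((1+E)\log(m/\epsilon))$.

**Remark 3 (Fixed $\rho$).** Fix $\rho\in(0,1]$, let $\epsilon$ be small, and let $k\le\epsilon^{-2}$ and $m=\lceil\epsilon^{-2}\rceil$. Choose the power of two $n\in[\sqrt{k\rho}/\epsilon,\,2\sqrt{k\rho}/\epsilon)$. Then $N\ge\lfloor 10^{-4}\sqrt\rho/(2\epsilon\sqrt k)\rfloor$.

One copy therefore needs $\exp(\Omega(\sqrt\rho/\epsilon))$ queries. This exponent is the worst over $n$ up to a logarithmic factor, because $E\le\sqrt\rho/\epsilon$. Moreover, a method with polynomial complexity needs $k=\Omega(\rho m/\log^4m)$. For these parameters, the $m$ copies of Im and Grigas are optimal up to logarithmic factors, even on instances where one copy suffices. ∎

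## 4. Conclusion

Copying the distribution does more than guarantee that a saddle point exists. It also makes the saddle point possible to find with few queries. In the range of Corollary 1, a certificate at most $\alpha$ times as long as a promised one costs $m^{\Theta(1/(\alpha\epsilon^2))}$ queries.

Two questions remain. For normalized instances with a $\chi^2$-divergence set, our bounds do not match when $k$ grows. Also, our lower bounds use a nonsmooth loss accessed through an oracle. They do not address the running time for explicitly given affine losses.

## Appendix A. Proofs for the Upper Bounds

We use the standard mirror descent guarantee (Beck and Teboulle 2003). If $\|g_s\|_*\le G$ for all $s$, then $J$ steps with a suitable constant step size satisfy
$$
\frac1J\sum_{s=1}^J g_s^\top(x_s-x)\le G\sqrt{2D_x/J}\qquad\text{for all }x\in X. \tag{3}
$$
The value and a subgradient of $\Phi$, or of $\phi(\cdot,q)$, can be computed with $mn$ queries.

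### A.1. Proof for Proposition 1(a)

Run $k$ mirror descent steps on $\Phi$. At step $s$, choose $(i_s,q_s)$ attaining $\Phi(x_s)$, and use a subgradient of $f^{i_s}(\cdot,q_s)$. Let $\bar x$ be the average iterate. By convexity and (3), every $x\in X$ satisfies
$$
\phi(x,\mathbf q)\ge\frac1k\sum_s f^{i_s}(x,q_s)\ge\frac1k\sum_s\Phi(x_s)-\epsilon\ge\Phi(\bar x)-\epsilon .\qquad∎
$$

### A.2. Proof for Theorem 1

**Step 1: properties of $P_c$.** The optimality condition for $x_c(a)$ and the three-point identity for $B$ give
$$
a(x)+\mu B(x,c)\ge P_c(a)+\mu B(x,x_c(a))\qquad\text{for all }x\in X. \tag{4}
$$
Let $a$ and $a'$ be affine with slopes $g$ and $g'$. Then
$$
-\frac{\|g'-g\|_*^2}{2\mu}\ \le\ P_c(a')-P_c(a)-(a'-a)(x_c(a))\ \le\ 0. \tag{5}
$$
For the upper bound, evaluate the objective of $P_c(a')$ at $x_c(a)$. For the lower bound, add $(a'-a)(x)$ to (4), use $B(x,y)\ge\frac12\|x-y\|^2$, and minimize over $x$.

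**Step 2: a good pattern exists.** Extend each loss to a convex $G$-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{y\in X}\{F^i_r(y)+G\|x-y\|\}$. Let $\mathbf q^*\in\mathcal Q^\ell$ attain $v_\ell$, and let $x^\circ$ minimize $\phi(\cdot,\mathbf q^*)$ over $X$.

By the optimality condition, there are probability weights $\lambda_{ij}$ on the pairs active at $x^\circ$, and subgradients $g_{ij}$ of $f^i(\cdot,q_j^*)$ at $x^\circ$, such that $\sum\lambda_{ij}g_{ij}^\top(x-x^\circ)\ge0$ on $X$. The affine function
$$
a_{ij}(x)=v_\ell+g_{ij}^\top(x-x^\circ)
$$
lies below $f^i(\cdot,q_j^*)$. The mean $\bar a=\sum\lambda_{ij}a_{ij}$ is at least $v_\ell$ on $X$, so $P_c(\bar a)\ge v_\ell$ for every $c$.

Draw $t$ pairs independently from $\lambda$. Write $\bar a$ as the average of $t$ copies of itself, and replace these copies one at a time by the sampled functions $a_{ij}$. Each increment has conditional mean zero and a slope of dual norm at most $2G/t$. By (5), each replacement lowers the expectation of $P_c$ by at most $2G^2/(\mu t^2)$. Hence, for every $c$, there are a pattern $\tau$ and an affine function $a^\circ\le L_\tau(\cdot,\mathbf q^*)$ with
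$$
P_c(a^\circ)\ge v_\ell-\frac{2G^2}{\mu t}. \tag{6}
$$

**Step 3: the inner loop.** The first inner update has weight one. Since $L_\tau$ is linear in $\mathbf q$, the inequality $a\le L_\tau(\cdot,\mathbf q)$ holds on $X$ after every update, for every pattern. All slopes have dual norm at most $G$.

Now take $c=c_s$ and the pattern from Step 2. Let $e_u=P_c(a^\circ)-P_c(a)$ before update $u$. At $x=x_c(a)$ we have
$$
\tilde a(x)=\max_{\mathbf q}L_\tau(x,\mathbf q)\ge a^\circ(x).
$$
The upper bound in (5) therefore gives $(\tilde a-a)(x)\ge e_u$. The lower bound in (5) then gives
$$
e_{u+1}\le\frac{u}{u+2}\,e_u+\frac{8G^2}{\mu(u+2)^2}.
$$
By induction, $e_u\le8G^2/(\mu(u+2))$ for $u\ge1$. In particular, $e_{4t}\le2G^2/(\mu t)$. Together with (6), this yields
$$
P_{c_s}(a_s)\ge v_\ell-\frac{4G^2}{\mu t}.
$$

**Step 4: the outer loop.** By (4),
$$
a_s(x)\ge P_{c_s}(a_s)+\mu B(x,c_{s+1})-\mu B(x,c_s).
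$$
Each $a_s$ lies below $\phi(\cdot,\mathbf q)$ for the returned tuple $\mathbf q$. Averaging over $s$ gives
$$
V(\mathbf q)\ge v_\ell-\frac{4G^2}{\mu t}-\frac{\mu D_x}{R}=v_\ell-4G\sqrt{\frac{D_x}{tR}}\ge v_\ell-\frac\epsilon2 .
$$
The bound on $\Phi(\bar x)$ follows from (3). Each inner update makes at most $tn$ queries, so the total is at most $4Rt^2n(m\ell)^t+tRmn\le5Rt^2n(m\ell)^t$. ∎

### A.3. Proof for Proposition 2

To *process* a distribution $q$, use (3) to find $x(q)$ with $\phi(x(q),q)\le V(q)+\epsilon/4$, and query all losses at $x(q)$. This takes $O(mn\epsilon^{-2})$ queries.

Suppose that some processed $q$ satisfies
$$
\phi(x(q),q)\ge v_1-\epsilon/4. \tag{7}
$$
Then the processed distribution with the largest $\phi(x(q),q)$ has $V(q)\ge v_1-\epsilon/2$. One further mirror descent run gives an $\epsilon/2$-minimizer of $\Phi$, which solves both problems. We give two ways to ensure (7). Let $q^*$ attain $v_1$.

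*A net.* The set $\mathcal P_{n,\rho}$ lies in a Euclidean ball of radius $\sqrt{2\rho}/n$. By the volume bound, it has an $\epsilon/(4\sqrt n)$-net of size at most $(1+12\sqrt{\rho/n}/\epsilon)^n$. The function $V$ is $\sqrt n$-Lipschitz, so the net point nearest to $q^*$ satisfies (7).

*A search tree.* The root is the uniform distribution. A node $q$ has one child for each $i\in[m]$, namely the projection onto $\mathcal P_{n,\rho}$ of
$$
q+\frac{\epsilon}{4n}\,\mathbf F^i(x(q)),\qquad\text{where }\mathbf F^i=(F^i_1,\dots,F^i_n).
$$
Suppose that $q$ violates (7). Some $i$ satisfies $f^i(x(q),q^*)\ge v_1$, and hence $(q^*-q)^\top\mathbf F^i(x(q))>\epsilon/4$. Since $\|\mathbf F^i\|_2^2\le n$, moving to child $i$ lowers the squared distance to $q^*$ by more than $\epsilon^2/(16n)$.

That squared distance starts at no more than $2\rho/n^2$. Therefore some node at depth less than $H=\lceil32\rho/(n\epsilon^2)\rceil$ satisfies (7). There are at most $m^H$ such nodes. ∎

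## Appendix B. Proofs for the Lower Bounds

Throughout this appendix, $\Lambda=1/(32\epsilon)$. The hypotheses of each result imply $\Lambda\ge1$.

### B.1. The Hard Instances

Let $h<m$, let $b^1,\dots,b^h\in\mathbb R^n$, and write $\alpha_i(q)=q^\top b^i$. Let $Y\subseteq\mathbb R^h_+$ be compact and convex with $\|y\|_2\le\Lambda$ on $Y$. Let $1\le N\le h$. Consider two conditions.

- **(C1)** For every $\mathbf q\in\mathcal Q^k$, the vector $y(\mathbf q)$ with entries $\max_j\alpha_i(q_j)_+$ belongs to $Y$.
- **(C2)** For every $S\subseteq[h]$ of size $N$, some $\mathbf q_S\in\mathcal Q^\ell$ satisfies $y(\mathbf q_S)_i\ge1$ for all $i\in S$.

For a uniformly random $S$ of size $N$, put
$$
\eta=\sup_{y\in Y}\ \mathbb P\Big\{\sum_{i\in S}y_i>N/2\Big\}.
$$

**Lemma 1.** *Assume (C1) and (C2).*

(a) *If $|b^i_r|\le\Lambda$ for all $i$ and $r$, there is a normalized family with $v_\ell=v^*=2\epsilon$ on which solving $\mathrm{Cert}(\ell,k)$ or $\mathrm{SP}(\ell,k)$ with at most $T$ queries requires $(T+1)\eta\ge1/2$.*

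(b) *For arbitrary $b^i$, the same bound holds for $\mathrm{Cert}(\ell,k)$ on a family that is normalized except that $|F^i_r|\le8\epsilon\max_{i,r}|b^i_r|+1$.*

*Proof.* Let
$$
X=\Big\{\Big(\frac\sigma2,\frac{w}{2\Lambda}\Big):\ \sigma\in[0,1],\ w\in\sigma Y\Big\}.
$$
This is a compact convex subset of the unit ball. For each $S$ of size $N$, write $\bar w_S=\frac1N\sum_{i\in S}w_i$ and define
$$
F^i_r=8\epsilon\Big[\frac{1-\sigma}4+\sigma b^i_r-w_i\Big]\quad(i\in[h]),\qquad
F^{h+1}_r=8\epsilon\Big[\frac{1-\sigma}4+\Big(\bar w_S-\frac\sigma2\Big)_+\Big]. \tag{8}
$$
Repeat the first constraint to obtain $m$ constraints.

We have $8\epsilon=1/(4\Lambda)$. Under the assumption in (a), each affine piece has slope at most $5/8$ in absolute value in the first coordinate of $x$. The remaining part of its slope has norm at most $1/2$. Also, $|F^i_r|\le9/16$ on $X$. Thus the instance is normalized.

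*An exact saddle point.* At $x=0$, every loss equals $2\epsilon$, so $v^*\le2\epsilon$. Fix any $x\in X$. Averaging the constraints in $S$ and using (C2) gives
$$
\phi(x,\mathbf q_S)\ge8\epsilon\Big[\frac{1-\sigma}4+\sigma-\bar w_S\Big].
$$
Constraint $h+1$ gives
$$
\phi(x,\mathbf q_S)\ge8\epsilon\Big[\frac{1-\sigma}4+\bar w_S-\frac\sigma2\Big].
$$
The mean of the two right-hand sides is $2\epsilon$. Hence $V(\mathbf q_S)=v_\ell=v^*=2\epsilon$.

*Tuples that fail.* Let $\mathbf q\in\mathcal Q^k$ satisfy $\sum_{i\in S}y(\mathbf q)_i\le N/2$. By (C1), the point with $\sigma=1$ and $w=y(\mathbf q)$ lies in $X$. All constraints are at most zero there under each $q_j$, so $V(\mathbf q)\le0$. Thus $\mathbf q$ is not a certificate, and every pair $(x,\mathbf q)$ has SP gap at least $2\epsilon$.

*Queries.* Whenever $\bar w_S\le\sigma/2$, the oracle for constraint $h+1$ returns the value and gradient of $2\epsilon(1-\sigma)$. This is a valid answer, and it does not depend on $S$. The other constraints do not depend on $S$ at all.

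Fix the method's random seed. Run it for at most $T$ queries, always giving these $S$-independent answers. The resulting queries, and the output $\mathbf q$ if there is one, do not depend on $S$. A query with $\sigma=0$ has $w=0$ and is answered correctly. Every other query has $w/\sigma\in Y$.

By the union bound, except with probability $(T+1)\eta$ over $S$, all answers are correct and any output satisfies $\sum_{i\in S}y(\mathbf q)_i\le N/2$. On this event, the true run coincides with the simulated run and fails. Averaging over the seed shows that the success probability on some $S$ is at most $(T+1)\eta$. This proves (a).

For (b), fix $\sigma=1$ and delete the first coordinate. The losses are then $\frac12$-Lipschitz for any $b^i$, and they satisfy the stated bound. We still have $V(\mathbf q_S)\ge2\epsilon$, and the last two arguments are unchanged for $\mathrm{Cert}(\ell,k)$. ∎

### B.2. Two Auxiliary Lemmas

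**Lemma 2.** *Let $y\in[0,\beta]^h$ with $\|y\|_1\le A$, and let $S\subseteq[h]$ be uniformly random of size $N$. For $\theta>0$,*
$$
\mathbb P\Big\{\sum_{i\in S}y_i\ge\theta\Big\}\le\Big(\frac{eNA}{h\theta}\Big)^{\theta/\beta}.
$$

*Proof.* The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding 1963, Theorem 4). Hence, for $\kappa\ge0$,
$$
\mathbb E\exp\Big(\frac\kappa\beta\sum_{i\in S}y_i\Big)\le\exp\Big((e^\kappa-1)\frac{NA}{h\beta}\Big).
$$
If $h\theta>NA$, apply Markov's inequality with $e^\kappa=h\theta/(NA)$. Otherwise the claimed bound exceeds one. ∎

For a power of two $h$, the *Hadamard scenarios* are the $n=2h$ vectors $z_r\in\{\pm1\}^h$ given by the rows of an $h\times h$ Hadamard matrix and their negatives.

**Lemma 3.** *For the Hadamard scenarios, let $\chi(q)=\frac1n\sum_r(nq^{(r)}-1)^2$. Every $q\in\Delta_n$ satisfies $\|\bar z(q)\|_2^2\le\chi(q)$. Conversely, if $\|v\|_2\le1$, some $q\in\Delta_n$ satisfies $\bar z(q)=v$ and $\chi(q)\le2\|v\|_2^2$.*

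*Proof.* A uniformly random scenario $z$ is symmetric and satisfies $\mathbb E\,zz^\top=I$. The first claim is Bessel's inequality.

For the second claim, set
$$
nq^{(r)}=1+2(z_r^\top v)_+-\mathbb E|z^\top v|.
$$
These numbers are nonnegative because $\mathbb E|z^\top v|\le\|v\|_2\le1$. By symmetry, they average to one. Using $2u_+=u+|u|$ and symmetry again gives $\bar z(q)=\mathbb E[zz^\top]v=v$. Finally, $\chi(q)$ is the variance of $2(z^\top v)_+$, which is at most $4\,\mathbb E(z^\top v)_+^2=2\|v\|_2^2$. ∎

### B.3. Proofs for Theorem 2, Corollary 1 and Proposition 1(b)

*Theorem 2(a).* Let $h$ be the largest power of two below $m$, so that $h\ge m/2$. Use the Hadamard scenarios and set
$$
\Gamma=\lfloor\Lambda^2/k\rfloor,\qquad\mathcal Q=\mathcal Q_{1/\Lambda,\Gamma},\qquad b^i_r=\Lambda z_{r,i},\qquad N=\ell\Gamma,
$$
$$
Y=\{y\in[0,1]^h:\|y\|_1\le k\Gamma\}.
$$
Then $N\le\Lambda^2\le h$, and $\|y\|_2^2\le k\Gamma\le\Lambda^2$ on $Y$.

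Since $\alpha_i(q)=\Lambda\bar z(q)_i$, condition (C1) follows from the definition of $\mathcal Q$. For (C2), split $S$ into $\ell$ blocks of size $\Gamma$. For each block $I$, the vector $\mathbf 1_I/\Lambda$ has Euclidean norm at most one. By Lemma 3, it is the mean of some distribution, which then belongs to $\mathcal Q$.

Lemma 2 with $\beta=1$ and $\theta=N/2$ gives
$$
\eta\le(2e\Lambda^2/h)^{N/2}\le(90m\epsilon^2)^{-N/2}. \tag{9}
$$
Since $N\ge\ell\Lambda^2/(2k)$, Lemma 1(a) gives (2).

To verify Remark 2, add $\frac\epsilon2\|x\|_2^2$ to every loss in (8). The instance remains normalized, and $(0,\mathbf q_S)$ remains an exact saddle point of value $2\epsilon$. Each failing tuple now has $V(\mathbf q)\le\epsilon/2$, so its SP gap still exceeds $\epsilon$.

*Theorem 2(b).* Set $n=h=m-1$, $\rho=\lfloor\Lambda^2/(2k)\rfloor$ and $N=\ell\rho$. Let $b^i_i=1-2n$ and $b^i_r=1$ for $r\ne i$. Take
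$$
Y=\{y\in[0,1]^h:\|y\|_1\le2k\rho\},
$$
so that $\|y\|_2\le\Lambda$ on $Y$.

With $u_i=1-nq^{(i)}\le1$, we have $\alpha_i(q)=2u_i-1$. Hence $\alpha_i(q)_+\le\min\{1,u_i^2\}$, and $\sum_iu_i^2\le2\rho$ gives (C1).

For (C2), split $S$ into $\ell$ blocks of size $\rho$. The uniform distribution on the complement of a block has $\alpha_i=1$ on that block. It lies in $\mathcal P_{n,\rho}$, because $n\ge2\rho$ and so
$$
\sum_iu_i^2=\rho+\frac{\rho^2}{n-\rho}\le2\rho.
$$
Lemma 2 again gives (9), and now $N\ge\ell\Lambda^2/(4k)$. Lemma 1(b) gives (2) and the stated bound on the losses. ∎

*Corollary 1.* Since $m\epsilon^2\ge m^{1/3}$, Theorem 2(a) gives the lower bound. In Theorem 1, we have $R\ge k/(2\ell)$ and $D_x\le2$, so $t=O(\ell/(k\epsilon^2))$. Moreover, $R$, $\ell$ and $n$ are at most $2m$. The query bound is therefore $m^{O(t)}$. ∎

*Proposition 1(b).* Use the construction for Theorem 2(a) with $\Gamma=1$, and omit constraint $h+1$ from (8). Since $k\le\Lambda^2$, the instance is normalized. Condition (C1) gives $V(\mathbf q)\le0$ for every $\mathbf q\in\mathcal Q^k$.

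On the other hand, Lemma 3 shows that $\max_{\mathcal Q}\alpha_i=1$ for each $i$. Every point of $X$ has $\min_iw_i\le\sigma k/h\le2\sigma/3$. Hence
$$
\Phi(x)\ge8\epsilon\Big[\frac{1-\sigma}4+\frac\sigma3\Big]\ge2\epsilon .\qquad∎
$$

### B.4. Proof for Theorem 3

Use the Hadamard scenarios with $h=n/2$. Set $\ell=1$, $\zeta=\sqrt{\rho/(nN)}\le1$ and $b^i_r=2z_{r,i}/\zeta-1$. The definition of $N$ gives
$$
|b^i_r|\le3/\zeta\le\Lambda,\qquad 8kN\le\Lambda^2,\qquad 8e^2kN\le h.
$$
Take
$$
Y=\{y\in[0,\sqrt{8N}]^h:\ \|y\|_1\le2kN,\ \|y\|_2^2\le8kN\}.
$$

Let $q\in\mathcal P_{n,\rho}$ and put $u=\bar z(q)/\zeta$. Then $\alpha_i(q)=2u_i-1$, and Lemma 3 gives $\|u\|_2^2\le2N$. Since $(2u_i-1)_+\le\min\{u_i^2,\,2|u_i|\}$, the vector with entries $\alpha_i(q)_+$ has $1$-norm at most $2N$ and squared Euclidean norm at most $8N$. Taking the entrywise maximum of $k$ such vectors proves (C1).

For (C2), apply Lemma 3 to $v=\zeta\mathbf 1_S$, whose squared norm is $\rho/n\le1$. The resulting distribution lies in $\mathcal P_{n,\rho}$ and has $\alpha_i=1$ for all $i\in S$.

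It remains to bound $\eta$. For $y\in Y$, the entries larger than $32k$ sum to at most $\|y\|_2^2/(32k)\le N/4$. The other entries are at most $\beta=\min\{32k,\sqrt{8N}\}$. If $\sum_{i\in S}y_i>N/2$, those other entries contribute more than $N/4$. Applying Lemma 2 to them gives
$$
\eta\le\Big(\frac{8ekN}{h}\Big)^{N/(4\beta)}\le e^{-N/(4\beta)}\le\exp\Big(-\tfrac1{128}\max\{N/k,\sqrt N\}\Big).
$$
Lemma 1(a) completes the proof. ∎
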